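# Inferring a Marked Linear Chain from a Random Walk of Length $\exp(n^{o(1)})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A marked linear chain is an edge-colored path in which one known color occurs exactly once. We study how long a simple random walk must be for the colors it sees to reveal the chain. Over a fixed alphabet, we show that $\exp\exp O(\sqrt{\log n\log\log n})$ steps suffice for every marked chain with at most $n$ edges. This is less than $\exp(n^\varepsilon)$ for every fixed $\varepsilon>0$ and large $n$. We also show that $\exp\exp(c\sqrt{\log n})$ steps are necessary for some $c>0$, already with two colors besides the mark. Hence the worst-case number of steps is $\exp\exp((\log n)^{1/2+o(1)})$. These bounds concern the length of the walk, not computation time.

## 1. Introduction

Aslam and Rivest [1] asked how the graph underlying a Markov chain can be recovered from its output. They looked for the smallest edge-colored graph that explains a walk, and found it in polynomial time for linear chains and cycles. Raghavan [13] and Narisada et al. [11] gave faster algorithms. Maruyama [9] treated trees and partial walks, guided by the principle that a smallest hypothesis reveals the structure behind the data. However, the smallest consistent graph need not be the true one, no matter how long the walk is.

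If the walk is random, frequencies carry further information. Using it is the subject of scenery reconstruction; see Benjamini and Kesten [2]. Howard [6] showed that an infinite simple random walk determines a periodic coloring, while Lindenstrauss [8] found indistinguishable colorings of $\mathbb Z$. Matzinger and Rolles [10] showed, for a walk with holding, that polynomially many steps recover a piece of a *random* coloring. Finucane, Tamuz and Yaari [5], who worked with cycles, asked how many steps are needed to distinguish or reconstruct finite colorings.

This paper answers that question for linear chains with one marked edge and arbitrary colors elsewhere. Over a fixed alphabet of at least three colors, the worst-case number $T(n)$ of steps satisfies
$$c\sqrt{\log n}\ \le\ \log\log T(n)\ \le\ C\sqrt{\log n\log\log n}.$$
Thus it is larger than every quasipolynomial and smaller than every $\exp(n^\varepsilon)$. The upper bound is the main result. To our knowledge, no bound $\exp(n^{o(1)})$ was known for arbitrary colorings, with or without a mark.

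We borrow two ideas from the quasipolynomial trace reconstruction of Burudgunte, Valiant and Wang [3]. One is to zoom out from the first difference between two strings. The other is that a sequence which starts abruptly has a large Fourier transform at most frequencies. A trace is read from left to right, however, while a walk hides its direction. Our statistics are therefore noncommuting matrices, and a shift to the right is always mixed with a shift to the left. We separate the two by an inequality in the spirit of Turán and Nazarov [12], and then propagate phases as in phase retrieval. The lower bound uses sets with equal power sums recursively, an idea related to the construction of Dudík and Schulman [4] for subsequences.

Section 2 fixes notation. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 describes what remains open.

## 2. Preliminaries

Let $\Sigma\supseteq\{0,1,\#\}$ be a fixed finite alphabet of *colors*. A *linear chain* is an edge-colored path. We identify it with its string of colors, up to reversal. It is *marked* if $\#$ occurs exactly once. A *random walk* moves at each step to a uniformly chosen neighbor. Its *scene* is the string of colors it traverses.

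For a string $x$ without $\#$, start a random walk on the chain $\#x$ at the vertex just after $\#$. Let $\pi_x$ be the law of its scene before the first $\#$. This scene has mean length $2|x|$. We write $x^R$ for the reversal of $x$ and $d_{TV}$ for total variation distance.

Throughout, $n$ is sufficiently large, logarithms are natural, and
$$\Lambda=\lceil\log^2n\rceil,\qquad K=\big\lceil\exp\sqrt{\log n\log\log n}\,\big\rceil .$$
Any fixed power of $\Lambda$ is less than $K$, and any fixed power of $K$ is less than $n$.

For $\mu:\mathbb Z\to\mathbb C$ put $\|\mu\|=\sum_d|\mu(d)|$ and $\hat\mu(\zeta)=\sum_d\mu(d)e^{-i\zeta d}$. Let $e_\zeta(v)=e^{i\zeta v}$ and $\langle f,g\rangle=\sum_v\overline{f(v)}g(v)$.

A *kernel of radius at most $r$* is a symmetric probability distribution on $\mathbb Z\cap[-r,r]$. We identify a kernel $\kappa$ with its convolution matrix, so $\kappa e_\zeta=\hat\kappa(\zeta)e_\zeta$. Let $(Sf)(u)=f(u-1)$, and let $C_\ell$ be the kernel $(S^\ell+S^{-\ell})/2$.

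We use two classical facts.

**Proposition 1** (Cartan's estimate; Levin [7, Ch. I, Theorem 11]). *Let $f$ be entire with $f(0)=1$, and let $r>0$ and $0<\eta\le3e/2$. Outside a family of discs whose radii sum to at most $4\eta r$, every $z$ with $|z|\le r$ satisfies*
$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z'|\le2er}|f(z')|.$$

**Proposition 2** (see [14]). *The Chebyshev polynomial $T_d$ satisfies $|T_d^{(m)}|/m!\le(2d^2)^m/(2m)!$ on $[-1,1]$. The absolute values of its coefficients sum to at most $3^d$.*

Let $\sigma_{r,M}$ be the $M$-fold convolution of the uniform distribution on $\mathbb Z\cap[-r/M,r/M]$. It is a kernel of radius at most $r$.

**Lemma 1.** *For real $\theta,\beta$ with $9M/r\le|\theta|\le\pi$, we have $|\hat\sigma_{r,M}(\theta+i\beta)|\le e^{2r|\beta|-M}$.*

*Proof.* Put $b=\lfloor r/M\rfloor$. The hypothesis gives $b\ge2$. By summing a geometric series, each of the $M$ factors has modulus at most
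$$\frac{e^{(b+1/2)|\beta|}}{(2b+1)|\sin(\theta/2)|}\le\frac\pi9\,e^{2b|\beta|}\le e^{2b|\beta|-1}.\qquad\square$$

**Lemma 2.** *Let $\mu$ be supported on an interval of length $\rho$, with $\|\mu\|\le n^9$. Let $J$ be a real interval and $s\ge\max(\Lambda,\rho|J|)$. If $|\hat\mu|\le e^{-s\Lambda}$ on a subset of $J$ of measure at least $n^{-9}|J|$, then $|\hat\mu|\le e^{-s}$ on $J$.*

*Proof.* Translate the support into $[0,\rho]$. Suppose $|\hat\mu(t_0)|>e^{-s}$ for some $t_0\in J$. Then $f(z)=\hat\mu(t_0+z)/\hat\mu(t_0)$ is bounded by $e^{8s}$ for $|z|\le2e|J|$. Apply Proposition 1 with $r=|J|$ and $\eta=n^{-10}$. Outside a set of measure $8n^{-10}|J|$, it gives $|\hat\mu|\ge e^{-O(s\log n)}>e^{-s\Lambda}$ on $J$, a contradiction. □

## 3. Linear Chain from a Random Walk

**Example 1.** Walks on $\#0$ and $\#00$ that start at the left end have the same possible scenes. Minimizing the number of edges never returns the second chain. Nevertheless $\pi_0\ne\pi_{00}$.

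**Definition.**

**ICRW** (Inferring a Chain from a Random Walk)
INSTANCE: An integer $n$ and the scene of a random walk on an unknown marked chain with at most $n$ edges.
PROBLEM: Find the chain.

Let $T(n)$ be the least number of steps for which some function of the instance solves ICRW with probability at least $2/3$, for every such chain and every starting vertex.

**Theorem 1.** $T(n)\le\exp\exp O(\sqrt{\log n\log\log n})$.

We derive it from the following separation.

**Theorem 2.** *Distinct strings $x,y$ over $\Sigma\setminus\{\#\}$ of length less than $n$ satisfy $d_{TV}(\pi_x,\pi_y)\ge\exp(-K^{O(1)})$.*

*Proof of Theorem 1.* Write the chain as $x^R\#y$. The pieces of the scene between consecutive $\#$'s are independent, and their laws alternate between $\pi_x$ and $\pi_y$.

Let $\alpha$ be the bound in Theorem 2. For each of the $2^{O(n)}$ pairs of distinct strings, fix an event whose probabilities under the two laws differ by at least $\alpha$. By Hoeffding's inequality, the first $N=O(n/\alpha^2)$ odd-numbered pieces estimate the probabilities of all these events within $\alpha/3$, with probability at least $0.9$. Only the true string fits these estimates within $\alpha/3$. The even-numbered pieces give the other string.

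The pieces needed take $O(n^2+nN)$ steps in expectation, so Markov's inequality completes the proof. □

The rest of this section proves Theorem 2. From any vertex, the expected time to traverse $\#$ is $O(n^2)$, so the length of a piece has second moment $O(n^4)$. If $|x|\ne|y|$, the mean lengths differ by at least 2. The Cauchy–Schwarz inequality, applied to an optimal coupling, then gives $d_{TV}\ge n^{-5}$. From now on we assume $|x|=|y|$.

### 3.1. Probes

For $z\in\{x,y\}$, color the edges of $\mathbb Z$ by $\cdots\#\#\,zz^R\,\#\#\cdots$. Give both colorings the same center $p$, chosen so that the leftmost edge on which they differ is $\{0,1\}$. Then $1\le p\le n$.

For a color $a$, let $P_a^z(u,v)=1/2$ if $\{u,v\}$ is an edge of color $a$, and $0$ otherwise. Note that $\sum_aP^z_a=C_1$.

A *probe* $F$ is a formal product of letters $P_a$ and kernels. Its *range* is the number of letters plus the sum of the radii. It has two values $F^x$ and $F^y$, which are nonnegative matrices with row and column sums at most 1. The reversed product $F^T$ gives their transposes. Put $D_F=F^x-F^y$. If the range is at most $R\le n$, then
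$$D_F(u,v)=0\ \text{ unless }\ u,v\in[-R,2p+R],\qquad \sum_{u,v}|D_F(u,v)|\le10n.\tag{1}$$

**Definition.** Let $\beta=\Phi/R$. A probe $F$ is *$(R,\Phi)$-visible* if its range is at most $R$ and
$$|\langle e_\omega,D_Fe_{\eta+i\beta}\rangle|\ge e^{-\Phi}\quad\text{for some }\omega,\eta\in[-\Lambda\beta,\Lambda\beta].$$

If $a$ is the color of $\{0,1\}$ in the coloring for $x$, then $P_a$ is $(1,\Lambda)$-visible. Indeed, for $\omega=\eta=0$, column $0$ contributes $1/2$ and all other columns contribute $O(e^{-\Lambda})$ in total.

Suppose $F$ is $(R,\Phi)$-visible, $\Gamma$ is a kernel of radius at most $R/(10\Lambda\Phi)$, and $A=\Gamma F\Gamma$. Then $A$ has range at most $2R$. Since $|\hat\Gamma(\zeta)-1|\le e^{1/5}-1$ for $|\zeta|\le2\Lambda\beta$, the same $\omega,\eta$ satisfy
$$|\langle e_\omega,D_Ae_{\eta+i\beta}\rangle|\ge e^{-\Phi}/2.\tag{2}$$

The key lemma enlarges the scale by a factor $40K$ while $\Phi$ grows only by a power of $\log n$.

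**Lemma 3.** *Let $R,\Phi$ be integers with $1\le R\le n/(40K)$ and $\Lambda\le\Phi\le n^{1/10}$, and let $F,\Gamma,A$ be as above. Then some product of at most four factors $A$ or $A^T$, separated by kernels $C_\ell$ with $0\le\ell\le22KR$, is $(40KR,\Lambda^{300}\Phi)$-visible.*

In Sections 3.2 and 3.3 we fix such $R,\Phi$ and put
$$\beta=\Phi/R,\qquad\Omega=\Lambda^2\beta,\qquad\varepsilon_k=\exp(-\Phi\Lambda^k).$$
All indices $k$ are bounded by a constant. We use freely that $n^C\varepsilon_{k+1}\le\varepsilon_k^C$ for any constant $C\ge1$. A set of reals is *negligible* if its measure is less than $n^{-8}\Omega$. An interval of length $1/n$ is not negligible.

### 3.2. Separating Left from Right

**Lemma 4.** *Let $k\ge3$ and $\|\mu\|\le n^9$. Suppose the support of $\mu$ lies in $[-n,n]$ and is covered by $m\le16$ intervals of length $\rho$, where $R\le\rho\le300R$. Suppose $|\hat\mu|\le\varepsilon_{k+33}$ on a non-negligible subset of $[-\Omega,\Omega]$. Then $\mu$ is the sum of its restrictions to at most $m$ disjoint intervals of length at most $2m\rho$, and the transform of each restriction is bounded by $\varepsilon_k$ on $[-\Omega,\Omega]$.*

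*Proof.* Cut $[-\Omega,\Omega]$ into equal intervals of length between $1/n$ and $2/n$. In one of them, $J$, the given subset has relative measure at least $n^{-9}$. Lemma 2 gives $|\hat\mu|\le\varepsilon_{k+32}$ on $J$. We prove by induction on $m$ that the bound $|\hat\mu|\le\varepsilon_{k+2m}$ on $J$ implies the conclusion.

Let $d$ be the diameter of the support. If $d\le2m\rho$, apply Lemma 2 on $[-\Omega,\Omega]$ with $s=\Phi\Lambda^k$. This covers $m=1$.

Otherwise there is a gap of length more than $d/(2m)$ between covering intervals. It splits $\mu$ into $\mu_1+\mu_2$, covered by $m_1,m_2<m$ intervals with $m_1+m_2\le m$. Put $s=\Phi\Lambda^{k+2m-1}$, and let $J'$ be the interval of length $s/d$ concentric with $J$. By Lemma 2, $|\hat\mu|\le e^{-s}$ on $J'$.

Put $M=\lfloor s/(200m)\rfloor$. Convolving the indicator of a suitable interval with $\sigma_{d/(5m),M}$ gives a function $\chi$ with $\mu_1=\chi\mu$. Thus
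$$\hat\mu_1(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\chi(\theta)\hat\mu(t-\theta)\,d\theta .$$
We always have $|\hat\chi|\le4n$. If $t\in J$ and $|\theta|\le s/(4d)$, then $t-\theta\in J'$. For the other $\theta$, Lemma 1 gives $|\hat\chi(\theta)|\le4ne^{-M}$. Hence $|\hat\mu_1|\le\varepsilon_{k+2m-2}$ on $J$. The same holds for $\mu_2$, and the induction hypothesis applies to both. □

**Lemma 5.** *Let $k\ge3$, and let $E$ be a union of at most four intervals of length $16R$. For $|\ell|\le n$ let $\mu_\ell$ be supported on $(\ell+E)\cap[-n,n]$, with $\sum_\ell\|\mu_\ell\|\le n^9$. Put*
$$H(\nu,t)=\sum_\ell e^{i\nu\ell}\hat\mu_\ell(t).$$
*Fix $t_0\in[-\Omega,\Omega]$. Suppose that $H(\cdot,t_0)$ and each function $\hat\mu_\ell+\hat\mu_{-\ell}$ are bounded by $\varepsilon_{k+70}$ on non-negligible subsets of $[-\Omega,\Omega]$. Then $|H(\nu,t_0)|\le\varepsilon_k$ for all $|\nu|\le\Omega$.*

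*Proof.* Call $\ell$ *exceptional* if $\ell+E$ and $-\ell+E$ are within distance $256R$. The exceptional values are covered by 16 intervals of length $272R$.

For any other $\ell$, apply Lemma 4 to $\mu_\ell+\mu_{-\ell}$ with $m=8$ and $\rho=16R$. No resulting interval meets both $\ell+E$ and $-\ell+E$. Hence $|\hat\mu_\ell(t_0)|\le8\varepsilon_{k+37}$.

It follows that the exceptional part of the sum $H(\cdot,t_0)$ is bounded by $\varepsilon_{k+36}$ on a non-negligible set. This part is the transform of a function supported on 16 intervals of length $272R$. By Lemma 4 it is bounded by $16\varepsilon_{k+3}$ on $[-\Omega,\Omega]$. Adding back the other terms proves the lemma. □

### 3.3. Passing to a Larger Scale

*Proof of Lemma 3.* Put
$$L=KR,\qquad\Phi'=\Lambda^{300}\Phi,\qquad\beta'=\frac{\Phi'}{40L},\qquad\delta=\frac{18\Phi'}L.$$
Then $1/n\le\delta=o(\Omega)$ and $22\delta\le\Lambda\beta'$. Let
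$$\mathcal G=\{A\}\cup\{A^TC_\ell A:0\le\ell\le7L\}.$$
The *candidates* are the members of $\mathcal G$ and the probes $G^TC_\ell G'$ with $G,G'\in\mathcal G$ and $0\le\ell\le22L$. Members of $\mathcal G$ have range at most $8L$, and candidates have range at most $40L$. Assume that no candidate is $(40L,\Phi')$-visible.

Let $w=1_{[-2L,2L]}*\sigma_{L,2\Phi'}$. It equals 1 on $[-L,L]$ and vanishes outside $[-3L,3L]$. Define
$$[G]^z(\omega,\eta)=\langle e_\omega,G^z(we_\eta)\rangle,\qquad\Delta_G=[G]^x-[G]^y .$$
At real arguments, $|[G]^z|\le6L+1\le n/2$.

For $G\in\mathcal G$ and fixed $\xi$, group the terms of $[G]^z(t+\xi,t)$ by the displacement $u-v$. As a function of $t$, it is then the transform of a function supported on two intervals of length $8R$. For $G=A$, one interval of length $4R$ suffices.

Let $X$ be $G^z$ or $D_G$. Fourier inversion for $w$ and Lemma 1 give
$$|\langle we_\omega,X(we_\eta)\rangle|\le n\max_{|\theta|\le\delta}|\langle e_{\omega+\theta},X(we_\eta)\rangle|+n^2e^{-2\Phi'}.\tag{3}$$

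For $G,G'\in\mathcal G$ and real $\xi$, define
$$\mu^z_\ell(d)=\sum_{u-v=d}w(u)e^{-i\xi u}\,\big((G^z)^TS^\ell G'^z\big)(u,v)\,w(v).$$
These functions have the supports and norms required in Lemma 5. They vanish for $|\ell|>22L$, and already for $|\ell|>7L$ if $G=G'=A$. Since $\sum_\ell e^{i\nu\ell}S^\ell(u,v)=e^{i\nu(u-v)}$, we have
$$\begin{aligned}\hat\mu^z_\ell(t)+\hat\mu^z_{-\ell}(t)&=2\langle we_{t+\xi},(G^TC_\ell G')^z(we_t)\rangle,\\ \sum_\ell e^{i\nu\ell}\hat\mu^z_\ell(t)&=\overline{[G]^z(\nu,t+\xi)}\;[G']^z(\nu,t).\end{aligned}\tag{4}$$

**Claim 1.** *For a candidate $G$ and $|\omega|,|\eta|\le20\delta$, both $|\Delta_G(\omega,\eta)|$ and $|\langle we_\omega,D_G(we_\eta)\rangle|$ are at most $\varepsilon_{299}$.*

*Proof.* Fourier inversion gives
$$we_\eta=\frac1{2\pi}\int_{-\pi}^{\pi}\hat w(\theta+i\beta')\,e_{\eta+\theta+i\beta'}\,d\theta .$$
Let $|\omega|,|\eta|\le21\delta$. For $|\theta|\le\delta$ we have $|\hat w(\theta+i\beta')|\le ne^{\Phi'/10}$, and $|\langle e_\omega,D_Ge_{\eta+\theta+i\beta'}\rangle|<e^{-\Phi'}$ by assumption. For the other $\theta$, these two quantities are at most $ne^{\Phi'/10-2\Phi'}$ and $10ne^{\Phi'}$, by Lemma 1 and (1). Hence $|\Delta_G(\omega,\eta)|\le11n^2e^{-0.9\Phi'}$. Now apply (3). □

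**Claim 2.** *For $G\in\mathcal G$, $|\xi|\le10\delta$ and $|t|\le\Omega$, we have $|\Delta_G(t+\xi,t)|\le\varepsilon_{260}$.*

*Proof.* Claim 1 gives the bound $\varepsilon_{299}$ for $|t|\le\delta$. Apply Lemma 4. □

**Claim 3.** *For $G,G'\in\mathcal G$, $|\xi|\le9\delta$, $|t|\le\Omega/2$ and $|\nu|\le\Omega$, the values of*
$$\overline{[G]^z(\nu,t+\xi)}\;[G']^z(\nu,t)$$
*for $z=x$ and $z=y$ differ by at most $\varepsilon_{180}$.*

*Proof.* Put $\mu_\ell=\mu^x_\ell-\mu^y_\ell$. By (4), the difference in question is $H(\nu,t)$. Claim 1 gives $|\hat\mu_\ell+\hat\mu_{-\ell}|\le2\varepsilon_{299}$ on $[-\delta,\delta]$. Claim 2 gives $|H(\nu,t)|\le n\varepsilon_{260}$ when $|\nu-t|\le\delta$. Apply Lemma 5. □

So far we have shown that certain quantities are small. The next two claims supply large quantities by which we can divide.

Call $\xi\in[-\Omega/4,\Omega/4]$ *good* if
$$|\Delta_A(t+\xi,t)|>\varepsilon_4\quad\text{and}\quad|[A]^x(t+\xi,t)|>\varepsilon_5$$
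for all $|t|\le\Omega/2$ outside a negligible set.

**Claim 4.** *The points of $[-\Omega/4,\Omega/4]$ that are not good lie in a set of measure at most $64\Omega/\Lambda$.*

*Proof.* Let $\omega_0,\eta_0$ be as in (2). By (1), the function
$$f(\zeta)=e^{2iR\zeta}\Delta_A(\omega_0,\zeta)/n$$
is analytic and bounded by 1 in the upper half-plane. Inserting $w$ changes the inner product in (2) by at most $10ne^{-K\Phi}$. Hence $|f(\eta_0+i\beta)|\ge e^{-4\Phi}$. Subharmonicity gives
$$-4\Phi\le\frac1\pi\int_{\mathbb R}\frac{\beta\log|f(\eta)|}{(\eta-\eta_0)^2+\beta^2}\,d\eta .$$
The Poisson kernel here is at least $\beta/(16\Omega^2)$ on $[-\Omega,\Omega]$. So the set
$$Z=\{\eta\in[-\Omega,\Omega]:|\Delta_A(\omega_0,\eta)|\le\varepsilon_3\}$$
has measure at most $64\Omega/\Lambda$.

Let $|\xi|\le\Omega/4$ and $\omega_0-\xi\notin Z$. Then $|\Delta_A(t+\xi,t)|>\varepsilon_3$ at $t=\omega_0-\xi$. By Lemma 2, it exceeds $\varepsilon_4$ on $[-\Omega,\Omega]$ outside a negligible set. At such a point, one of $|[A]^x|$ and $|[A]^y|$ exceeds $\varepsilon_4/2$. If $|t|\le\Omega/2$, their squares differ by at most $\varepsilon_{180}$, by Claim 3. Thus $\xi$ is good. □

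**Claim 5.** *For every $|\xi_0|\le\Omega/8$, there are $G\in\mathcal G$ and $\xi$ with $|\xi-\xi_0|\le\delta$ such that $|[G]^x(t+\xi,t)|>\varepsilon_{114}$ for all $|t|\le\Omega$ outside a negligible set.*

*Proof.* Otherwise Lemma 4 gives
$$|[G]^x(t+\xi,t)|\le\varepsilon_{80}\qquad(G\in\mathcal G,\ |\xi-\xi_0|\le\delta,\ |t|\le\Omega).\tag{5}$$
Take $\mu_\ell=\mu_\ell^x$, defined with $G=G'=A$ and $\xi=\xi_0$. By (3), (4) and (5), $|\hat\mu_\ell+\hat\mu_{-\ell}|\le\varepsilon_{76}$ on $[-\Omega,\Omega]$. Moreover,
$$H(\nu,t)=\overline{[A]^x(\nu,t+\xi_0)}\;[A]^x(\nu,t).$$
Applying (5) to the second factor gives $|H(\nu,t)|\le\varepsilon_{76}$ when $|\nu-t-\xi_0|\le\delta$. By Lemma 5, $|H(\nu,t)|\le\varepsilon_6$ for all $|\nu|\le\Omega$ and $|t|\le\Omega/4$.

By Claim 4 there is $\xi'$ such that both $\xi'$ and $\xi'-\xi_0$ are good. For $|t|\le\Omega/4$ outside two negligible sets, $|H(t+\xi',t)|>\varepsilon_5^2>\varepsilon_6$. This is a contradiction. □

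We now finish the proof of Lemma 3. Choose a good $\xi_*\in[0,\Omega/8]$ and put $h=\lfloor\xi_*/\delta\rfloor\le n^2$. For $0\le j\le h$, apply Claim 5 at $j\delta$ to obtain $G_j$ and $\xi_j$. Put $G_{h+1}=A$ and $\xi_{h+1}=\xi_*$. Consecutive $\xi_j$ differ by at most $3\delta$.

Choose $|\nu|\le\Omega/4$ so that each $\nu-\xi_j$ avoids the corresponding negligible set. Then the numbers $a_j=[G_j]^x(\nu,\nu-\xi_j)$ satisfy $|a_j|>\varepsilon_{114}$. Put
$$\lambda_j=[G_j]^y(\nu,\nu-\xi_j)/a_j .$$

Claim 2 gives $|\lambda_0-1|\le\varepsilon_{259}$. Claim 3 gives $|1-\overline{\lambda_j}\lambda_{j'}|\le\varepsilon_{179}$ whenever $|j-j'|\le1$. Expanding the square, we get $|\lambda_{j+1}-\lambda_j|^2\le4\varepsilon_{179}$. By the triangle inequality, $|\lambda_{h+1}-1|\le\varepsilon_{178}$. Therefore
$$|\Delta_A(\nu,\nu-\xi_*)|\le n\varepsilon_{178}<\varepsilon_4,$$
which contradicts the choice of $\xi_*$ and $\nu$. □

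### 3.4. Reading a Probe from the Walk

The *weight* of a polynomial is the sum of the absolute values of its coefficients. The next lemma expresses a smoothed long shift by steps of the walk, with moderate weight.

**Lemma 6.** *Let $M,Y\ge1$ be integers, $0\le\ell\le Yr$, and $\ell+r\le5n$. There is a polynomial $q$ of degree $O(n^2)$ and weight $n^{O((MY)^2)}$ such that $C_\ell\sigma_{r,M}-q(C_1)$ has operator norm at most $2e^{-M}$ on $\ell^2(\mathbb Z)$.*

*Proof.* Put $B=\ell+r$ and $m=6000(MY)^2$. The transform of the kernel is $f(\cos\theta)$, where $f$ is a convex combination of Chebyshev polynomials of degree at most $B$. It suffices to approximate $f$ on $[-1,1]$. If $B\le m$, take $q=f$.

Otherwise put
$$\tau=\lceil(4B/m)^2\rceil\le17B^2/m^2,\qquad g(z)=\Big(\frac{1+z}2\Big)^\tau,\qquad h=1-(1-g^m)^m.$$
Let $f_m$ be the Taylor polynomial of $f$ at 1 of degree $m-1$, and take $q=f_mh$. Its degree is at most $18B^2$. By Proposition 2, its weight is at most $(12B^2)^m$.

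On $[-1,1)$ we have $0\le h\le mg^m\le m(\tau(1-z))^{-m}$. Proposition 2 therefore gives
$$|f-f_m|\,h\le\frac{m(2B^2/\tau)^m}{(2m)!}\le m4^{-m}\le e^{-M}.$$

It remains to bound $|f|(1-h)$ at $z=\cos\theta$, where $|\theta|\le\pi$. If $|\theta|\ge9M/r$, then $|f|\le e^{-M}$ by Lemma 1. Otherwise $1-g^m\le m\tau\theta^2/4\le1/4$, so $1-h\le4^{-m}$. □

*Proof of Theorem 2.* For a probe $F$, fold $D_F$ about the center $p$:
$$\tilde D_F(a,b)=(C_aD_FC_b)(p,p)=\tfrac12\big(D_F(p-a,p-b)+D_F(p-a,p+b)\big).$$
Let $f_F(\omega,\eta)$ be the Fourier transform of $\tilde D_F$ in both variables. For any kernel $\kappa$,
$$f_{\kappa F\kappa}(\omega,\eta)=\hat\kappa(\omega)\hat\kappa(\eta)f_F(\omega,\eta).\tag{6}$$
Let $M$ be an integer to be chosen in Step 3. No bound in Steps 1 and 2 depends on $M$.

**1.** We find a probe $F$ of range at most $p$ such that
$$|f_F(\omega,\eta)|\ge\exp(-K^{O(1)})\quad\text{for some }|\omega|,|\eta|\le K^{O(1)}/p.\tag{7}$$
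If $p<10$, take the visible letter $F=P_a$. Then $\tilde D_F(p,p-1)\ge1/4$, and Fourier inversion gives (7).

Suppose $p\ge10$. Put $R_j=(40K)^j$ and $\Phi_j=\Lambda^{1+300j}$, and let $J$ be the largest index with $R_J\le p/10$. Then $J\le\sqrt{\log n/\log\log n}$, so $\Phi_J=K^{O(1)}$. Starting from $P_a$, apply Lemma 3 for $j=0,\dots,J-1$, with
$$\Gamma_j=\sigma_{r_j,M},\qquad r_j=R_j/(10\Lambda\Phi_j).$$
We obtain an $(R,\Phi)$-visible probe $F$, where $R=R_J>p/(400K)$ and $\Phi=\Phi_J$.

Let $\sigma=\sigma_{r_J,10\Phi}$ and $A=\sigma F\sigma$. In (2), the columns $v>2R$ contribute at most $10ne^{-2\Phi}$. Hence $|D_A(u,v)|\ge e^{-4\Phi}$ for some $|v|\le2R$ and $|u|\le4R$. The entry $D_A(u,2p-v)$ vanishes because $A$ has range at most $2R$. So $\tilde D_A$ has an entry of modulus at least $e^{-4\Phi}/2$.

By Fourier inversion, $|f_A|\ge e^{-4\Phi}/2$ at some point of $[-\pi,\pi]^2$. By (1), (6) and Lemma 1, both coordinates of this point have modulus at most $90\Phi/r_J$, and $|f_F|\ge|f_A|$ there. This proves (7).

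**2.** The function $\tilde D_F$ is supported on $[-2p,2p]^2$. Apply Lemma 2 to (7), first in $\omega$ and then in $\eta$, each time with $s=K^{O(1)}$. We obtain $\omega,\eta\in[0,1/n]$ with $|f_F(\omega,\eta)|\ge\exp(-K^{O(1)})$.

Let $\Gamma_*=\sigma_{n/10,M}$ and $G=\Gamma_*F\Gamma_*$. We have $\hat\Gamma_*\ge1/2$ on $[0,1/n]$, and $\tilde D_G$ is supported on $[-3n,3n]^2$. By (6), there are $0\le a,b\le3n$ with $|\tilde D_G(a,b)|\ge\exp(-K^{O(1)})$.

Put $G'=C_{4n-a}GC_{4n-b}$. Since $C_{4n}C_{4n-a}=(C_a+C_{8n-a})/2$ and $8n-a>3n$, and likewise for $b$, we get
$$|\tilde D_{G'}(4n,4n)|=\tfrac14|\tilde D_G(a,b)|\ge e^{-s_0}.\tag{8}$$
Here $s_0=K^{O(1)}$ is an integer depending only on $n$, and we may assume $s_0\ge K$.

**3.** Choose $M=2s_0$. The probe $G'$ is a product of at most $12^J+2\le K$ factors. Each factor is a letter or a kernel $C_\ell\sigma_{r,M}$ to which Lemma 6 applies with $Y=K^{O(1)}$.

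Replace each such kernel by its polynomial in $C_1$. This changes each entry of $G'^x$ and $G'^y$ by at most $4Ke^{-M}$. The result is a noncommutative polynomial in $C_1$ and the letters, of degree $n^{O(1)}$ and weight $\exp(K^{O(1)})$. By (8), one of its monomials $W$, of length $t=n^{O(1)}$, satisfies
$$|\tilde D_W(4n,4n)|\ge\exp(-K^{O(1)}).\tag{9}$$

Consider a random walk on $\mathbb Z$ that starts at distance $4n$ from $p$. The number $2(C_{4n}W^zC_{4n})(p,p)$ is the probability that it sees the colors prescribed by $W$ and is again at distance $4n$ after $t$ steps. A factor $C_1$ prescribes no color.

Whenever the walk enters $zz^R$, its scene until it leaves has law $\pi_z$, and it leaves at distance $|z|+1$ from $p$. Outside $zz^R$, its distance from $p$ evolves in the same way for both colorings. Couple the at most $t$ visits optimally. This gives
$$|\tilde D_W(4n,4n)|\le t\,d_{TV}(\pi_x,\pi_y).$$
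Together with (9), this proves the theorem. □

## 4. Linear Chains That Require Long Walks

**Theorem 3.** *There is $c>0$ such that $T(n)\ge\exp\exp(c\sqrt{\log n})$ for all large $n$. This holds even for chains $\#x$ with $x\in\{0,1\}^*$.*

A *trip* in a string $B$ is a random walk on the chain $B$ that starts at its left end and stops at its next visit to an end. Let $r_B(s)$ be the probability that it has scene $s$ and stops on the left. Define $\tau_B(s)$ in the same way for the right.

We regard $r_B$ and $\tau_B$ as elements of the Banach algebra $\ell^1(\Sigma^*)$, whose product is induced by concatenation. We have $\|\tau_B\|=1/|B|$ and $\|r_B\|=1-1/|B|$. In a palindrome, trips from the two ends have the same law.

A *pair* consists of palindromes $U,V$ with $|U|\le|V|\le2|U|$, neither a prefix of the other. Put
$$\operatorname{dist}(U,V)=|U|\big(\|r_U-r_V\|+\|\tau_U-\tau_V\|\big).$$

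**Lemma 7.** $\operatorname{dist}(1\,0^N1,\ 1\,0^{N+2}1)=O(1/N)$.

*Proof.* We first compare $0^N$ with $0^{N+2}$. Since $r_{0^N}\le r_{0^{N+2}}$ pointwise, their difference has norm $1/N-1/(N+2)=O(N^{-2})$.

Let $X_N$ be the duration of a trip in $0^N$ conditioned to cross. By Cramer's rule, its generating function is proportional to
$$z^N\prod_{1\le k<N/2}\big(1-z^2\cos^2(\pi k/N)\big)^{-1}.$$
So $X_N$ has an independent summand equal to twice a geometric variable with parameter $\sin^2(\pi/N)$. Hence $d_{TV}(X_N,X_N+2j)\le j\pi^2/N^2$.

Splitting at the first visit to vertex $N$ shows that $X_{N+2}$ is distributed as $X_N$ plus an independent even variable of mean $O(N)$. Thus $d_{TV}(X_N,X_{N+2})=O(1/N)$, and $\|\tau_{0^N}-\tau_{0^{N+2}}\|=O(N^{-2})$.

A trip in $1\,0^N1$ contains on average one trip in the middle block. Coupling these trips proves the lemma. □

**Lemma 8.** *Let $d$ be a sufficiently large integer and $m=1440d^7$. If a pair $U,V$ has $\operatorname{dist}(U,V)\le e^{-d}$, then there is a pair $W,W'$ with $|W|=|W'|\le2m|U|$ and $\operatorname{dist}(W,W')\le e^{-\lceil3d/2\rceil}$.*

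*Proof.* Put $N=|U|$, $\varepsilon=e^{-d}$ and $h=d^3$. Since $(h^d+1)^d<2^h$, two distinct sets $I,I'\subseteq\{0,\dots,h-1\}$ have equal power sums for the exponents $0,\dots,d-1$.

Let $W=B_1\cdots B_m$, where $B_j=V$ if $j$ or $m+1-j$ belongs to $m/3+2I$, and $B_j=U$ otherwise. Define $W'$ from $I'$. These are distinct palindromes of equal length.

Index matrices by the junctions $1,\dots,m-1$ between blocks. Let $Q_W$ be the tridiagonal matrix with
$$Q_W(j,j)=\tfrac12(r_{B_j}+r_{B_{j+1}}),\qquad Q_W(j-1,j)=Q_W(j,j-1)=\tfrac12\tau_{B_j}.$$
Put $G_W=\sum_{k\ge0}Q_W^k$. The norm of an entry of $G_W$ is an expected number of visits, so it is at most $|W|/2\le mN$. Also,
$$r_W=r_U+\tfrac12\tau_UG_W(1,1)\tau_U,\qquad\tau_W=\tfrac12\tau_UG_W(1,m-1)\tau_U .$$
Therefore
$$\operatorname{dist}(W,W')\le\frac{2m}N\max_{v\in\{1,m-1\}}\|G_W(1,v)-G_{W'}(1,v)\|.\tag{10}$$

Write $G=G_{U^m}$ and $E_W=Q_W-Q_{U^m}$. Then
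$$G_W=G+GE_WG+GE_WGE_WG_W .$$
Each block $V$ contributes to four entries of $E_W$, with total norm at most $\varepsilon/N$. So each entry of the last term has norm at most $(mN)^3(m\varepsilon/N)^2=Nm^5\varepsilon^2$.

We next bound the difference of the middle terms. Let $P$ be the scalar matrix with entries $1/2$ next to the diagonal and zero elsewhere. Then $G=\sum_ag_aP^a$, where
$$g_a=\big((1-r_U)^{-1}\tau_U\big)^a(1-r_U)^{-1},\qquad\|g_a\|=N.$$
Let $\psi(j)$ be the indicator that block $j$ of $W$ is $V$, minus the same indicator for $W'$. The $(1,v)$ entry of $G(E_W-E_{W'})G$ has norm at most
$$N\varepsilon\max_{\alpha,\alpha'\in\{0,1\}}\sum_{a,b}\Big|\sum_j\psi(j)P^a(1,j-\alpha)P^b(j-\alpha',v)\Big|.\tag{11}$$

Only $a,b\ge m/5$ contribute, since $\psi$ is supported far from both ends. We use the expansion
$$P^a(u,u')=\frac2m\sum_\theta\cos^a\theta\,\sin u\theta\,\sin u'\theta ,$$
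where $\theta=\pi k/m$ for $0<k<m$. Here $1-|\cos\theta|\ge2/m^2$. Hence the sum over $a,b$ in (11) is at most
$$m^4\max_{\theta,\theta',\pm}|\cos\theta\cos\theta'|^{m/5}\,|\hat\psi(\theta\pm\theta')|.$$

If both $\theta$ and $\theta'$ are within $1/(12h)$ of $\pi\mathbb Z$, the equal power sums and Taylor's formula give $|\hat\psi(\theta\pm\theta')|\le2h\,3^{-d}$. Otherwise the cosine factor is at most $e^{-m/(1440h^2)}=\varepsilon$, while $|\hat\psi|\le2h$. So (11) is at most $Nm^5\varepsilon^2$.

Now (10) gives $\operatorname{dist}(W,W')\le6m^6\varepsilon^2\le e^{-\lceil3d/2\rceil}$. □

*Proof of Theorem 3.* Fix a large constant $d_0$ and put $d_{j+1}=\lceil3d_j/2\rceil$. Lemmas 7 and 8 give pairs $U_j,V_j$ of length $\exp(O(j^2))$ with $\operatorname{dist}(U_j,V_j)\le e^{-d_j}$. For some $c'>0$, we can choose $j\ge c'\sqrt{\log n}$ so that both lengths are less than $n$.

Start walks at the left ends of the distinct chains $\#U_j$ and $\#V_j$, and couple their trips. The scenes of $T$ steps then have total variation distance at most $Te^{-d_j}$. To identify both chains with probability $2/3$, this distance must be at least $1/3$. Hence $T\ge e^{d_j}/3$, where $d_j\ge(3/2)^j$. □

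## 5. Toward Unmarked Graphs

For a marked linear chain, the smallest explanation of a walk can be found in linear time [11]. Theorems 1 and 3 show that identifying the true chain takes a walk of length $\exp\exp((\log n)^{1/2+o(1)})$ in the worst case.

Three questions remain. First, the upper bound uses the mark to align two chains and to observe returns. We do not know whether it holds for unmarked chains, up to indistinguishability, or for the unmarked cycles of [5]. Second, our procedure examines all candidate strings, and we do not know whether the computation can also be done in time $\exp(n^{o(1)})$. Third, the two bounds on $\log\log T(n)$ differ by a factor $O(\sqrt{\log\log n})$, which comes from the polylogarithmic loss in Lemma 3.
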